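# Can the Outcome Bridge Replace a Censoring Model? Sharp Rates for Proximal Counterfactual Survival Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without unmeasured confounding, a correct parametric model for the failure time gives root-$n$ estimates of counterfactual survival curves, however censoring depends on the covariates. The proximal approach of Ying, Cui and Tchetgen Tchetgen (2022) replaces this model by an outcome confounding bridge function, which is fitted with censoring weights. We ask whether a censoring model is still needed when the bridge model is correct. The answer depends on two arrows out of the outcome confounding proxy. Take the working model of those authors and leave the censoring hazard unmodeled. If the proxy may affect censoring, no estimator of the survival contrast is uniformly consistent. If it may affect failure but not censoring, the minimax rate is $n^{-1/5}$. If it affects neither, the rate is $n^{-1/2}$, even when censoring depends on the unmeasured confounder. The corresponding rates for the causal hazard difference are $n^{-1/3}$, $n^{-2/5}$ and $n^{-1/2}$. These are cases of a single formula for log-polynomial bridge models, and one residual without censoring weights attains them all. In the first two settings, we also show that no nondegenerate smooth estimating function for the bridge is unbiased under every censoring mechanism.

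## 1 Introduction

Estimating a counterfactual survival curve from observational data requires adjustment for both confounding and censoring. Under no unmeasured confounding (NUC), one model can do both jobs. A regression model for the failure time can be fitted without reference to the treatment or censoring mechanisms, and then standardized. For the same reason, doubly robust estimators under NUC tolerate a wrong censoring model when the outcome model is right (van der Laan and Robins, 2003; Westling et al., 2024).

Proximal causal inference replaces NUC by assumptions on two proxies, $Z$ and $W$, of an unmeasured confounder $U$ (Miao et al., 2018; Cui et al., 2024). Ying, Cui and Tchetgen Tchetgen (2022), hereafter YCT, extended it to survival curves through a time-indexed outcome confounding bridge function $h$. Their estimator is consistent if either $h$ or a treatment confounding bridge function $q$ is correctly modeled. Both guarantees require a correct censoring model, because $h$ itself is fitted with inverse probability-of-censoring weights. The kernel and neural estimators of Brahma et al. (2026) share this requirement. YCT suggest that augmentation could provide partial protection against the censoring model. We ask how much protection a correct model for $h$ can provide.

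Two related methods avoid a censoring model by modeling something else. Li et al. (2024) combine an additive hazards model with a location-shift model for $U$. Ying (2024) handles dependent censoring through an event-inducing bridge process, which is defined on every risk set. In contrast, $h$ is defined by averaging over the baseline population. Neither paper addresses what can be learned from a model for $h$ alone.

We determine the minimax rates in this problem. They depend on whether the arrows $W\to C$ and $W\to T$, into the censoring and failure times, are allowed. The assumptions of YCT allow both. With neither arrow, $h$ satisfies an exact estimating equation that is free of the censoring mechanism. The arrow $W\to T$ introduces a bias of order $t^3$ at time $t$, and the arrow $W\to C$ introduces a bias of order $t^2$. Our main result is that no procedure can improve these orders. Any sufficiently small smooth change in the bridge that vanishes to the corresponding order at time zero can be concealed exactly by mixing laws from the model.

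Our formulation of unmodeled censoring, and the random partition that turns a mixture into a lower bound, come from Robins and Ritov (1997). The new step is to construct the mixture while every component satisfies the parametric bridge equation at all times. This constraint produces the polynomial rates. Concealment through dependent censoring goes back to Tsiatis (1975), and identification at the time origin is familiar from competing risks (Heckman and Honoré, 1989). Our residual has the form of equation (8) of Ying (2024), with the opposite sign on the counting process and a different target.

Section 2 defines the models. Section 3 presents the estimator and the theorems, and Section 4 specializes them to the working model of YCT. Section 5 is a discussion. Additional conditions and all proofs are in the Appendix.

## 2 Preliminaries

Let $A$ be a binary treatment, $X$ a vector of covariates, $W$ and $Z$ scalar proxies, and $T(a)$ the potential failure times. Follow-up ends at $\tau<\infty$, so $C\le\tau$. We observe $n$ independent copies of
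$$O=(X,W,Z,A,\tilde T,\Delta),\qquad \tilde T=T\wedge C,\quad \Delta=1(T\le C).$$
The target is $\psi(t)=P(T(1)>t)-P(T(0)>t)$ for $t\le\tau$.

We write $\mathbb E_n$ for the sample average and use dots for time derivatives. Put
$$V=(1,A,W,X^\top)^\top,\qquad I=(1,A,Z,X^\top)^\top,$$
and fix a constant $K$. The bridge model is
$$h(t,W,A,X;\beta)=\exp\Big(-\sum_{k=1}^m t^k\beta_k^\top V\Big),\qquad \beta\in\mathcal B. \tag{1}$$
Some prescribed coordinates of $\beta_2,\dots,\beta_m$, other than the intercepts, may be fixed at zero. The remaining coordinates are called *free*, and $\mathcal B$ lets each range over $[-K,K]$. The working model of YCT has $m=2$, with only the intercept of $\beta_2$ free.

**Assumption 1 (Proxies).** $T=T(A)$, $0<P(A=1\mid U,X)<1$, and $(Z,A)\perp(W,T(a))\mid U,X$ for $a=0,1$.

**Assumption 2 (Correct Outcome Bridge).** For some $\beta\in\mathcal B$, both values of $a$, and all $t\le\tau$,
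$$P(T(a)>t\mid U,X)=\mathbb E[h(t,W,a,X;\beta)\mid U,X].$$

**Assumption 3 (Hazards).** Given $(U,A,X,W,Z)$, the times $T$ and $C$ are independent. The conditional hazard $\lambda$ of $T$ is at most $K$ and is $K$-Lipschitz in time on $[0,\tau]$. The conditional hazard $\gamma$ of $C$ is at most $K$ on $[0,\tau)$.

**Assumption 4 (Proximal Relevance).** The coordinates of $(W,Z,X)$ lie in $[-K,K]$, and the smallest singular value of $\mathbb E[IV^\top]$ is at least $1/K$.

Assumption 2 implies the observed bridge equation $P(T>t\mid A,Z,X)=\mathbb E[h\mid A,Z,X]$, and is equivalent to it when $Z$ is complete for $U$. It also gives
$$\psi(t)=\mathbb E[h(t,W,1,X;\beta)-h(t,W,0,X;\beta)]. \tag{2}$$
The parameter is unique. Indeed, if two solutions first differed at index $k$, the coefficient of $t^k$ in the observed bridge equation would give $\mathbb E[IV^\top](\beta_k-\beta_k')=0$, contrary to Assumption 4.

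We compare three nested models, indexed by the order of the bias in Proposition 1 below:
$$
\begin{aligned}
\mathcal P_2&=\{\text{laws satisfying Assumptions 1–4}\},\\
\mathcal P_3&=\{P\in\mathcal P_2:\ \gamma\text{ does not depend on }W\},\\
\mathcal P_\infty&=\{P\in\mathcal P_3:\ \lambda\text{ does not depend on }W\}.
\end{aligned}
$$
None of them imposes smoothness in $X$. When the proxy is noiseless, so that $W$ is a function of $(U,X)$, both restrictions hold automatically.

These models let censoring depend on $U$, whereas YCT assume
$$T\perp C\mid A,X,W,Z. \tag{3}$$
Our upper bounds do not use (3), and the laws in our lower bounds satisfy it. The rates are therefore the same with or without (3).

## 3 Proximal Estimation and Inference

### 3.1 Censoring

Write $h(t)=h(t,W,A,X;\beta)$, $N(t)=\Delta 1(\tilde T\le t)$ and $Y(t)=1(\tilde T\ge t)$. Define the residual
$$
R_t(\beta)=\int_0^t\{h(s)\,dN(s)+Y(s)\dot h(s)\,ds\}
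=N(t)h(\tilde T)+h(\tilde T\wedge t)-1. \tag{4}
$$
This is the counting process residual for the working hazard $-\dot h/h$, weighted by the bridge itself. The weight corrects for the noise in $W$.

**Proposition 1.** *At the true parameter, $\mathbb E[R_t(\beta)\mid U,A,X,Z]=0$ in $\mathcal P_\infty$. Uniformly over $\mathcal P_r$ for $r=2,3$,*
$$\big|\mathbb E[R_t(\beta)\mid U,A,X,Z]\big|\lesssim t^r.$$

The proof uses the form (1) only through $h(0)=1$ and bounds on two time derivatives, so it also covers other working models.

For a window $b<\tau/m$, define
$$\hat\beta\in\operatorname*{arg\,min}_{\beta'\in\mathcal B}\ \sum_{j=1}^m\big\|\mathbb E_n[I\,R_{jb}(\beta')]\big\|, \tag{5}$$
and let $\hat\psi(t)$ be the sample version of (2) at $\hat\beta$.

### 3.2 Theorems and Inferences

Set
$$\alpha_{r,k}=\frac{(r-k)_+}{2r-1}\quad(r=2,3),\qquad \alpha_{\infty,k}=\frac12.$$

**Theorem 1.** *There is $b_0>0$, depending only on $K,m,\tau$ and the dimension of $X$, with the following property. Take $b=b_0n^{-1/(2r-1)}$ for $r=2,3$, and $b=b_0$ for $r=\infty$. Then*
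$$
\sup_{P\in\mathcal P_r}\mathbb E\|\hat\beta_k-\beta_k\|\lesssim n^{-\alpha_{r,k}},
\qquad
\sup_{P\in\mathcal P_r}\mathbb E\sup_{t\le\tau}|\hat\psi(t)-\psi(t)|\lesssim n^{-\alpha_{r,m}}.
$$

**Theorem 2.** *Let $K$ be sufficiently large and $r\in\{2,3,\infty\}$. For every free coordinate $\beta_{ki}$ of $\beta_k$ and every fixed $t_0\in(0,\tau]$,*
$$
\inf_{\tilde\beta}\sup_{P\in\mathcal P_r}\mathbb E|\tilde\beta-\beta_{ki}|\gtrsim n^{-\alpha_{r,k}},
\qquad
\inf_{\tilde\psi}\sup_{P\in\mathcal P_r}\mathbb E|\tilde\psi-\psi(t_0)|\gtrsim n^{-\alpha_{r,m}},
$$
*where the infima are over all estimators. The bounds persist under all of the following restrictions:*

1. *$U,W,Z$ are binary, the completeness conditions of YCT hold, and $q$ is known.*
2. *For $r=3$, censoring depends only on $(A,X)$.*
3. *For $r=2$, censoring depends only on $(A,X,W)$, and $\lambda$ does not depend on $W$.*

An exponent of zero means that uniformly consistent estimation is impossible. By restriction 3, the arrow $W\to C$ is as costly alone as both arrows are together. The theorems therefore cover all four configurations of the two arrows.

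The lower bounds rest on the next result. It applies at any *regular* law, meaning an interior point of $\mathcal P_\infty$ with a finite confounder and a noisy, relevant proxy. Appendix A gives the precise definition.

**Proposition 2.** *Let $P_0$ be regular with parameter $\beta^0$, and let $r\in\{2,3\}$. Let $\beta^1$ be obtained by adding $\delta$ to one free coordinate of $\beta^0_k$. There are $c>0$, finitely many probabilities $p_\ell$, and laws $P_\ell^0\in\mathcal P_r$ with parameter $\beta^0$ such that the following holds. Whenever*
$$0<b\le\tau\wedge1,\qquad 0<\delta\le c\,b^{(r-k)_+},$$
*there are laws $P_\ell^1\in\mathcal P_r$ with parameter $\beta^1$ for which the observed-data distributions $Q^i$ of $\sum_\ell p_\ell P^i_\ell$ satisfy*
$$
Q^1=Q^0\quad\text{if }k\ge r,
\qquad
\chi^2(Q^1,Q^0)\lesssim\delta^2b^{2k-1}\quad\text{if }k<r.
$$
*Every $P_\ell^i$ has the same distribution of $X$ as $P_0$, and both $Q^i$ have the same distribution of $(W,X)$ as $P_0$. The distribution $Q^0$ can be chosen arbitrarily close in total variation to that of $O$ under $P_0$.*

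Theorem 2 places the components of these mixtures on different small cells of the covariate space. The following consequence uses only the components themselves, so it does not rely on rough dependence on $X$.

**Corollary 1.** *Let $r\in\{2,3\}$. Let $\phi(O;\beta)$ be bounded and differentiable in the free coordinates, with bounded derivative. If $\mathbb E_P\phi(O;\beta(P))=0$ for every $P\in\mathcal P_r$ satisfying (3), then*
$$\mathbb E_{P_0}[\partial_\beta\phi(O;\beta^0)]=0$$
*at every regular law $P_0$.*

In particular, augmentation cannot produce a bounded smooth estimating function for $h$ that has a nonsingular expected derivative and is unbiased whenever the model for $h$ is correct.

In $\mathcal P_\infty$, by contrast, Proposition 1 shows that
$$\mathbb E_n\int_0^\tau g(t,Z,A,X)\,dR_t(\beta)=0$$
is unbiased for every bounded $g$. It uses the whole follow-up period and has no nuisance parameter. Sandwich inference applies under the usual identification and nonsingularity conditions.

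## 4 Consequences for the Quadratic Working Model

The working model of YCT, in the form used in their appendix, is
$$h=\exp\{-(\theta_0+\theta_aA+\theta_wW+\theta_x^\top X)t-\theta_2t^2\}.$$
Here $\theta_a$ is the causal hazard difference. Theorems 1 and 2 give the following minimax rates.

| Arrows allowed | Hazard difference $\theta_a$ | Survival contrast $\psi$ |
|---|---|---|
| $W\to C$, with or without $W\to T$ | $n^{-1/3}$ | no uniformly consistent estimator |
| $W\to T$ only | $n^{-2/5}$ | $n^{-1/5}$ |
| neither | $n^{-1/2}$ | $n^{-1/2}$ |

The quadratic term is not optional. In the Gaussian design of YCT, $\theta_2=\theta_w^2\operatorname{Var}(W\mid U,X)/2$. Thus the coefficient that corrects for proxy noise is the one that determines the slow rates for the curve.

The second row can be improved by design. Suppose that $C$ is recorded even for subjects who fail, as may be possible with administrative censoring. In $\mathcal P_3$ we have $C\perp(T,W)\mid U,A,X,Z$, so the observable residual
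$$R_t^*=1(C>t)\{h(t)-1(\tilde T>t)\}$$
has conditional mean zero. The proof of Theorem 1 applies unchanged to $R_t^*$ with a fixed window, and gives the rate $n^{-1/2}$. Recording the censoring times of subjects who fail therefore improves the rate for the curve from $n^{-1/5}$ to $n^{-1/2}$.

## 5 Discussion

Among the four configurations considered, a model for the outcome bridge replaces a censoring model at the parametric rate exactly when the outcome proxy affects neither failure nor censoring. A direct effect of $W$ on $T$ is harmless for proximal identification, but it removes this robustness. This is a reason to prefer outcome proxies that are pure measurements of the confounder. Otherwise, root-$n$ inference needs further information, such as a censoring model or a model for a bridge on the risk sets as in Ying (2024).

The shrinking-window estimators establish sharpness. They extrapolate from the start of follow-up, and we do not recommend them for routine use. Theorem 2 is also a worst-case statement: it does not preclude accurate estimation of censoring weights when $X$ has low dimension and the censoring hazard is smooth. Rates under intermediate smoothness, and the efficient choice of $g$ in $\mathcal P_\infty$, are not addressed here.

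## Appendix A: Additional Assumptions

A law $P_0\in\mathcal P_\infty$ with parameter $\beta^0$ is *regular* if:

1. $X$ is nonatomic, $U$ is finitely supported and independent of $X$, and $\operatorname{Var}(W\mid U,X)$ is bounded away from zero.
2. The coefficient $B_w(t)$ of $W$ in $\sum_k t^k\beta_k^0$ satisfies $\dot B_w(t)\ne0$ on $[0,\tau]$.
3. $\gamma$ is a positive constant $\gamma_0$, and $\lambda$ is bounded away from zero.
4. The bounds defining $\mathcal B$, and those in Assumptions 3 and 4, hold with some $K'<K$.

**An example.** Let $X$ be uniform on a unit cube and independent of everything else. Let $U$ be Bernoulli$(1/2)$. Given $U$, let $W,Z,A$ be independent and binary, with
$$P(W=U\mid U)=P(Z=U\mid U)=3/4,\qquad P(A=1\mid U)=(1+U)/3.$$
Take $\gamma_0=1$ and $h=e^{-t(1+A+W)}$. Given $U$, let $T(a)$ be independent of $(W,Z,A)$, with survival function $\mathbb E[e^{-t(1+a+W)}\mid U]$.

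Then $1\le\lambda\le3$ and $|\dot\lambda|\le1/4$. The matrix $\mathbb E[IV^\top]$ is nonsingular, because the partial covariance of $Z$ and $W$ given $(1,A,X)$ is $\mathbb E\operatorname{Var}(U\mid A)/4>0$. Hence this law is regular for large $K$. It has $\psi(t)\ne0$ for every $t>0$.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Put $\mathcal H=(U,A,X,Z)$. Let $S$ and $G$ be the survival functions of $T$ and $C$ given $(\mathcal H,W)$, and let $f=\lambda S$. Assumptions 1 and 2, followed by differentiation, give
$$\mathbb E[S(s)-h(s)\mid\mathcal H]=0,\qquad \mathbb E[f(s)+\dot h(s)\mid\mathcal H]=0. \tag{6}$$
By Assumption 3,
$$\mathbb E[R_t\mid\mathcal H]=\int_0^t\mathbb E\big[G(s)\{h(s)f(s)+\dot h(s)S(s)\}\mid\mathcal H\big]\,ds.$$

In $\mathcal P_\infty$, the functions $G,S,f$ are $\mathcal H$-measurable. By (6), the integrand is $G(Sf-fS)=0$.

In $\mathcal P_2$, each of $G(s),S(s),h(s)$ is $1+O(s)$. Thus $G(hf+\dot hS)=f+\dot h+O(s)$, and (6) shows that the integrand is $O(s)$.

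In $\mathcal P_3$, the function $G$ is $\mathcal H$-measurable. Write
$$hf+\dot hS=(f+\dot h)+(h-1)f+\dot h(S-1).$$
The first term has conditional mean zero. Since $f$ and $\dot h$ are Lipschitz, the other two terms equal $s\dot h(0)f(0)+O(s^2)$ and $-s\dot h(0)f(0)+O(s^2)$. The integrand is therefore $O(s^2)$. Integration completes the proof. ∎

### B.2 Proof of Theorem 1

Constants in this proof depend only on $K,m,\tau$ and the dimension of $X$. Assume $b\le1$ and $mb<\tau$. Let $\beta$ be the true parameter, and put
$$D(\beta')=\sum_k b^k\|\beta'_k-\beta_k\|,\qquad E_b=1(\tilde T\le mb).$$
For $t\le mb$, the mean value theorem gives
$$h(t;\beta')-h(t;\beta)=-\{1+O(b)\}\,V^\top\sum_k t^k(\beta'_k-\beta_k).$$
If $E_b=0$, then $R_t=h(t)-1$. If $E_b=1$, then (4) gives $|R_t(\beta')-R_t(\beta)|\lesssim D(\beta')$. Hence, uniformly in $\beta'\in\mathcal B$,
$$
\Big|R_t(\beta')-R_t(\beta)+V^\top\sum_k t^k(\beta'_k-\beta_k)\Big|\lesssim(b+E_b)D(\beta'),
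\qquad |R_t(\beta)|\lesssim b+E_b. \tag{7}
$$

Assumption 3 gives $\mathbb E E_b\le2Kmb$. Let $\Omega$ be the event on which
$$\mathbb E_nE_b\le4Kmb,\qquad \|(\mathbb E_n-\mathbb E)[IV^\top]\|\le1/(2K).$$
Chebyshev's inequality gives $P(\Omega^c)\lesssim1/(nb)$.

The matrix $(j^k)_{j,k=1}^m$ is invertible. On $\Omega$, Assumption 4 and (7) therefore imply
$$\sum_{j=1}^m\big\|\mathbb E_n[I\{R_{jb}(\beta')-R_{jb}(\beta)\}]\big\|\ge(c_1-c_2b)D(\beta')$$
for constants $c_1,c_2>0$. Choose $b_0\le c_1/(2c_2)$. If $\Phi$ denotes the criterion in (5), then on $\Omega$,
$$\tfrac12c_1D(\hat\beta)\le\Phi(\hat\beta)+\Phi(\beta)\le2\Phi(\beta).$$

By (7), $\mathbb E R_{jb}(\beta)^2\lesssim b$. Together with Proposition 1, this gives $\mathbb E\Phi(\beta)\lesssim\sqrt{b/n}+b^r$, where the last term is absent for $r=\infty$. On $\Omega^c$, use $D\lesssim b$. Since $nb\ge b_0$, we obtain
$$\mathbb E\|\hat\beta_k-\beta_k\|\lesssim b^{-k}\big(\sqrt{b/n}+b^r\big).$$
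The stated windows give the first assertion for $k<r$. For $k\ge r$, it follows from boundedness of $\mathcal B$.

Finally, let $H(t)=h(t,W,1,X;\beta)-h(t,W,0,X;\beta)$. Since $H(0)=0$ and $h$ is Lipschitz in $\beta$,
$$\sup_t|\hat\psi(t)-\psi(t)|\lesssim\sum_k\|\hat\beta_k-\beta_k\|+\int_0^\tau|(\mathbb E_n-\mathbb E)\dot H(t)|\,dt.$$
The integral has expectation $O(n^{-1/2})$, which proves the second assertion. ∎

### B.3 The Mixture Construction

Fix a regular $P_0$ and $r\in\{2,3\}$. We keep the distribution of $X$ fixed and work conditionally on $X=x$, which we suppress. All bounds are uniform in $x$. Failure-time mass beyond $\tau$ may be placed at $2\tau$.

Let $U$ take $L$ values with probabilities $\pi_u$, and let $\mu_u$ be the law of $W$ given $U=u$. Define
$$
\xi(w,u)=w-\int w'\,\mu_u(dw'),\qquad
S_\beta(t,u,a)=\int h\,d\mu_u,\qquad
\rho_\beta(t,u)=\frac{\int\xi h\,d\mu_u}{S_\beta}.
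$$
Then $\rho_\beta(0,u)=0$. Moreover, $\dot\rho_\beta$ is $-\dot B_w(t)$ times the variance of $W$ under the tilted law proportional to $e^{-B_w(t)w}\mu_u(dw)$, with $B_w$ evaluated at $\beta$. The tilt is bounded above and below. By regularity, $|\dot\rho_\beta|$ is bounded away from zero for $\beta$ near $\beta^0$. The time derivatives of $S_\beta$ and $\rho_\beta$ of each fixed order are bounded.

For a small $\eta>0$, set
$$\kappa=\frac{\eta^2}{2L}1(r=2),\qquad \Sigma_\beta=S_\beta(1+\kappa\xi\rho_\beta).$$
The mixture labels are $\ell=(j,v,\sigma)$, where $j\in\{1,\dots,r\}$, $v$ is a value of $U$, and $\sigma=\pm1$. Their probabilities are
$$p_\ell=\frac{1+\sigma\eta\pi_v1(j=1)}{2rL}.$$
These do not depend on $x$.

**Lemma 1.** *For each sufficiently small $\eta$ there is $\varepsilon>0$ with the following property. Let $\beta\in\mathcal B$ satisfy $\|\beta-\beta^0\|\le\varepsilon$. Let $\zeta(t,w,u,a)$ be twice continuously differentiable in $t$, and free of $w$ if $r=3$. Suppose that*
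$$\zeta(0)=\dot\zeta(0)=0,\qquad |\ddot\zeta(t)|\le\varepsilon t^{r-2}. \tag{8}$$
*Then there are laws $P_\ell\in\mathcal P_r$ with parameter $\beta$ such that $\sum_\ell p_\ell P_\ell$ has the observed-data distribution obtained from $P_0$ by replacing the conditional survival function of $T$ with $\Sigma_\beta+S_\beta\zeta$. These laws satisfy restrictions 2 and 3 of Theorem 2.*

*Proof.* Write $S=S_\beta$ and $\rho=\rho_\beta$.

*Step 1: two identities.* Put
$$d_1=1,\qquad d_2=\xi+\rho,\qquad d_3=t\xi,\qquad e_2=\dot\zeta/\dot\rho.$$
For $r=2$, define
$$e_1=\zeta-(\xi+\rho)e_2,\qquad\omega=0.$$
For $r=3$, define
$$e_1=\zeta-\rho e_2,\qquad e_3=-\int_0^t\frac{\dot e_2(s)}s\,ds,\qquad\omega=-e_2-te_3.$$

By (8), $|\dot e_2|\lesssim\varepsilon t^{r-2}$. Thus every $e_j$ vanishes at zero and is $O(\varepsilon)$-Lipschitz. The same holds for $\omega$ and $\dot\omega$, since $\dot\omega=-e_3$ when $r=3$. In that case, none of these functions depends on $w$.

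For $r=2$, we have $\dot e_1=-(\xi+\rho)\dot e_2$. For $r=3$, we have $\dot e_1=-\rho\dot e_2$ and $t\dot e_3=-\dot e_2$. In both cases, substitution gives
$$\sum_{j=1}^r d_j\dot e_j=0,\qquad \xi\omega+\sum_{j=1}^r d_je_j=\zeta. \tag{9}$$

*Step 2: the components.* For $\ell=(j,v,\sigma)$, let
$$F_\ell(t,w,u,a)=1+\xi\omega+1(u=v)\big\{\sigma\eta d_j+\eta^2\,1(r=j=2)\,\xi\rho\big\},$$
and define
$$P_\ell(U=u,\ W\in dw,\ T(a)>t)=\frac{\pi_u\,\mu_u(dw)\,S F_\ell}{2rLp_\ell}.$$
At $t=0$, this measure does not depend on $a$ and has total mass one, because $\int\xi\,d\mu_u=0$.

Take the two potential times independent given $(U,W)$. Draw $(A,Z)$ from its $P_0$-conditional law given $U$, independently of $(W,T(0),T(1))$. Finally, draw $C$ independently of the other variables given $(A,W)$, with
$$P_\ell(C>t\mid A=a,W=w)=e^{-\gamma_0t}\Big\{1+\frac{\sigma rL}{\eta}\,e_j(t,w,v,a)\Big\},\qquad t<\tau. \tag{10}$$
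Here $e_j$ is evaluated at the label $v$, so censoring does not depend on the subject's value of $U$.

*Step 3: membership in the model.* Assumption 1 holds by construction. Assumption 2 is equivalent to
$$S\int F_\ell(t)\,d\mu_u=\int h(t)F_\ell(0)\,d\mu_u.$$
If $u\ne v$ or $j=3$, both sides equal $S$. If $u=v$, both sides equal $S(1+\sigma\eta)$ for $j=1$, and $S(1+\sigma\eta\rho)$ for $j=2$.

The failure hazard is $-\dot S/S-\dot F_\ell/F_\ell$. It differs from the hazard under $P_0$ by $O(\eta+\varepsilon)$, in both supremum norm and Lipschitz seminorm. The censoring hazard is $\gamma_0+O(\varepsilon/\eta)$. The matrix $\mathbb E[IV^\top]$ changes by $O(\eta)$. Choose first $\eta$ and then $\varepsilon$ small. Both hazards are then positive, so the laws are well defined, and Assumptions 3 and 4 hold.

For $r=3$, (10) is free of $w$. For $r=2$, the function $F_\ell$ is either constant in $(t,w)$ or equal to $(1+\sigma\eta\xi)(1+\sigma\eta\rho)$. The failure hazard is then free of $w$. This proves membership in $\mathcal P_r$, the two stated restrictions, and (3).

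*Step 4: the observed mixture.* We compute densities with respect to the $P_0$-law of $(U,W,A,Z)$. Summing over $\sigma$ removes the terms that are odd in $\sigma$. By (9), the mixture density of the event $\tilde T>t$, for $t<\tau$, is
$$
\mathcal A(t)=e^{-\gamma_0t}S\Big(1+\kappa\xi\rho+\xi\omega+\sum_jd_je_j\Big)
=e^{-\gamma_0t}(\Sigma_\beta+S\zeta).
$$
To obtain the density of an observed censoring at $t$, replace the factor (10) by its negative derivative before summing. The result is
$$\gamma_0\mathcal A(t)-e^{-\gamma_0t}S\sum_jd_j\dot e_j=\gamma_0\mathcal A(t),$$
again by (9). The observed failure density is therefore $-\dot{\mathcal A}-\gamma_0\mathcal A$, and the mass censored at $\tau$ is $\mathcal A(\tau-)$.

These are exactly the quantities generated by the survival function $\Sigma_\beta+S\zeta$ under independent censoring at rate $\gamma_0$. For small $\eta$ and $\varepsilon$, this survival function has a density bounded away from zero on $[0,\tau]$, as it does under $P_0$. ∎

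### B.4 Proof of Proposition 2

Obtain $P_\ell^0$ from Lemma 1 with $\beta=\beta^0$ and $\zeta=0$. Then $Q^0$ corresponds to the survival function $\Sigma_{\beta^0}$. Its total variation distance from the observed law under $P_0$ is $O(\eta^2)$.

For the alternative, note that
$$\Sigma_\beta(t,w,u,a)=\int\{1+\kappa\xi(w,u)\xi(w',u)\}\,h(t,w',a;\beta)\,\mu_u(dw').$$
By (1), the function
$$\Gamma=(\Sigma_{\beta^0}-\Sigma_{\beta^1})/S_{\beta^1}$$
is $\delta t^k$ times a bounded function with two bounded time derivatives. It is free of $w$ when $r=3$, since then $\kappa=0$.

If $k\ge r$, then $\zeta=\Gamma$ satisfies (8) for small $c$. Lemma 1 at $\beta^1$ gives the survival function $\Sigma_{\beta^1}+S_{\beta^1}\Gamma=\Sigma_{\beta^0}$. Hence $Q^1=Q^0$.

If $k<r$, fix a smooth function $\varphi$ that equals zero on $[0,1/2]$ and one on $[1,\infty)$. Take $\zeta(t)=\Gamma(t)\varphi(t/b)$. This vanishes for $t\le b/2$, and elsewhere
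$$|\ddot\zeta(t)|\lesssim\delta t^{k-2}\lesssim\delta b^{k-r}t^{r-2}\le c\,t^{r-2}.$$
So (8) holds for small $c$. Lemma 1 at $\beta^1$ now gives the survival function
$$\Sigma_{\beta^0}-\{1-\varphi(t/b)\}(\Sigma_{\beta^0}-\Sigma_{\beta^1}).$$
It agrees with $\Sigma_{\beta^0}$ for $t\ge b$. On $[0,b]$, the two densities differ by $O(\delta b^{k-1})$ and are bounded away from zero. Their $\chi^2$ divergence is thus $O(\delta^2b^{2k-1})$. Applying the same censoring mechanism and discarding $U$ cannot increase this divergence.

The assertions about the distributions of $X$ and $(W,X)$ follow from the construction. ∎

### B.5 Proof of Theorem 2

Take $P_0$ to be the example in Appendix A. First let $r\in\{2,3\}$, and apply Proposition 2 with
$$b=(\tau\wedge1)\,n^{-1/(2r-1)},\qquad\delta=c'b^{(r-k)_+}.$$
Then $\delta\asymp n^{-\alpha_{r,k}}$ and $n\chi^2(Q^1,Q^0)\lesssim c'^2$. For small $c'$, Pinsker's inequality shows that the two $n$-fold product laws are within $1/4$ in total variation.

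Partition the range of $X$ into $J$ cells of equal probability. Assign independent labels with distribution $(p_\ell)$ to the cells. Under hypothesis $i$, use the conditional law $P^i_\ell(\cdot\mid X=x)$ on every cell labeled $\ell$. The checks in Step 3 of Lemma 1 hold uniformly in $x$. Every labeling therefore defines a law in $\mathcal P_r$ with parameter $\beta^i$.

Let $\Pi^i$ be the distribution of the sample after averaging over labelings. Given covariates that fall in distinct cells, the subjects' labels are independent. On this event, $\Pi^i$ agrees with $(Q^i)^{\otimes n}$. The complementary event has probability at most $n^2/(2J)$. Hence, for large $J$,
$$\operatorname{TV}(\Pi^0,\Pi^1)\le\frac14+\frac{n^2}J\le\frac12.$$
For any numbers $\vartheta^0,\vartheta^1$ and any estimator $\tilde\vartheta$, the triangle inequality now gives
$$
\frac12\sum_{i=0}^1\mathbb E_{\Pi^i}|\tilde\vartheta-\vartheta^i|
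\ge\frac{|\vartheta^1-\vartheta^0|}2\{1-\operatorname{TV}(\Pi^0,\Pi^1)\}
\ge\frac{|\vartheta^1-\vartheta^0|}4. \tag{11}
$$
Taking $\vartheta^i$ to be the perturbed coordinate proves the first bound.

For the second bound, perturb the intercept of $\beta_m$. By (2), the value of $\psi(t_0)$ under a random labeling is a sum of $J$ independent terms, each of size $O(1/J)$. Its variance is $O(1/J)$. Let $\vartheta^i$ be its mean under hypothesis $i$. Both mixtures preserve the law of $(W,X)$, so
$$\vartheta^0=\psi_{P_0}(t_0)\ne0,\qquad\vartheta^1=e^{-\delta t_0^m}\vartheta^0.$$
By (11), the maximal risk is at least $|\vartheta^1-\vartheta^0|/4-O(J^{-1/2})$. Letting $J\to\infty$ gives a lower bound of order $\delta\asymp n^{-\alpha_{r,m}}$.

For $r=\infty$, compare $P_0$ with the law obtained by replacing $S_{\beta^0}$ with $S_{\beta^1}$, where $\delta=c'n^{-1/2}$. For small $c'$, this law lies in $\mathcal P_\infty$, and its $\chi^2$ divergence from $P_0$ is $O(\delta^2)$. Inequality (11), applied to the two product laws, gives both bounds.

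It remains to check restriction 1. Completeness for binary variables means that the joint probability matrices of $(U,W)$, $(U,Z)$ and $(W,Z)$ given $(A,X)$ are nonsingular. This holds under $P_0$ and is preserved for small $\eta$. The conditional law of $(A,Z)$ given $(U,X)$ never changes. Thus the solution of
$$\mathbb E[q(Z,a,X)\mid U,A=a,X]=1/P(A=a\mid U,X)$$
is the same treatment confounding bridge function for every law used. ∎

### B.6 Proof of Corollary 1

Fix a free coordinate of $\beta_k$ and apply Proposition 2. Its components satisfy (3), so averaging the assumed unbiasedness over labels gives $\mathbb E_{Q^i}\phi(O;\beta^i)=0$ for $i=0,1$. Since $\phi$ is bounded,
$$\big\|\mathbb E_{Q^0}[\phi(O;\beta^1)-\phi(O;\beta^0)]\big\|\lesssim\operatorname{TV}(Q^0,Q^1).$$
If $k\ge r$, the right side is zero for all small $\delta$. If $k<r$, take $\delta=cb^{r-k}$ and let $b\to0$. The right side is then $O(\delta b^{k-1/2})=o(\delta)$.

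Divide by $\delta$ and use dominated convergence. The corresponding partial derivative of $\phi$ has mean zero under $Q^0$. This derivative is bounded, and $Q^0$ can be taken arbitrarily close in total variation to the observed law under $P_0$. Its mean under $P_0$ is therefore zero as well. ∎
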